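# Clock synchronization in multi-hop sensor networks: from singular arcs to optimal duty cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the trade-off between clock error and energy in a network that relays the time of a server over Poisson links. One open-loop control $0\le u(t)\le u_1$ scales all link intensities, and the error is measured at designated nodes. If all these nodes are at least three hops from the server, then every optimal control is bang-bang with finitely many switchings.

For $u_1$ above an explicit threshold, we solve the long-run problem exactly for three classes of chains with at least three hops: those with equal link rates, those with exactly three hops, and those in which every link contributes a sufficiently small share of the mean delay. An explicit periodic on–off control is optimal among all measurable controls, up to an additive constant independent of the horizon. Every finite-horizon optimum is close to it in all but boundedly many cycles. The energy of one burst depends only on the link rates. Above the same threshold, a two-hop chain behaves differently: its optimal controls have at most six switchings and are singular outside a set of bounded length.

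## 1. Model

A sensor network can spend its synchronization budget steadily, or in bursts separated by sleep. L. Manita [1] formulated this choice as an optimal control problem for a server that reaches its clients directly. The optimal controls in [1] switch at most twice, and for large $u_1$ they may contain a singular arc of constant power. Several groups of directly served clients are considered in [2]. Here we ask what happens when the time has to be relayed.

We use the clock dynamics of A. Manita [3] on an arbitrary directed graph. Node $1$ is the server, and the clients $2,\dots,N+1$ are reachable from it.

1) The server clock is exact: $dx_1=v\,dt$.

2) Between messages, $dx_j=v\,dt+\sigma\,dW_j$, where the $W_j$ are independent Wiener processes and $\sigma>0$.

3) Messages from $i$ to a client $j$ form independent Poisson flows of intensity $\lambda_{ij}u(t)$. On receiving one, $j$ replaces $x_j$ by $x_i$.

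The errors $R_j=\mathsf E(x_j-x_1)^2$ satisfy
$$\dot R_j=\sigma^2+u\sum_i\lambda_{ij}(R_i-R_j),\qquad R_1=0 .$$
We write this as $\dot R=uAR+\sigma^2\mathbf 1$ for $R=(R_2,\dots,R_{N+1})$. The measured error is $w\cdot R$, where $w$ is a probability vector. Pure relays have weight zero. The **depth** $k$ is the least number of hops from the server to a node of positive weight.

A **chain** is a directed path of $k$ links with rates $\lambda_1,\dots,\lambda_k$ and all weight on the last node. The case $k=1$ is the model of [1], after renaming constants. Chains also describe the leaf error in a tree of uniform depth whose rates depend only on the level. For a chain, $R/\sigma^2$ obeys the same equations as the mean age of information [4].

Whether periodic inputs beat constant ones has been studied as the *gain of entrainment*. See [5] for a scalar bottleneck and [6] for bilinear systems. As noted in [7], explicit optima are known only in simple settings such as scalar systems. The classical frequency test [8] addresses the question locally.

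We reduce our problem to minimizing an interaction energy over measures, of the kind that also arises in optimal trade execution [9]. A periodic optimum then corresponds to a *cluster crystal* [10]. Such ground states were established by Sütő [11] for a class of finite-range potentials, and by Edwin [12] for $(1+x^{2n})^{-1}$, $n\ge2$. Our method is closest to [12]. Like Edwin, we use the linear programming bound of Cohn and Kumar [13], and we have the same equation for the period. The auxiliary function in [12] is band-limited. Ours is different: it agrees with the kernel at all distances beyond one period.

## 2. Optimal control problem

For $\alpha,\beta,u_1>0$ and $R_0\ge0$, consider
$$J_T(u)=\int_0^T(\alpha\,w\cdot R+\beta u)\,dt\to\inf,\tag{1}$$
$$\dot R=uAR+\sigma^2\mathbf 1,\qquad R(0)=R_0,\qquad 0\le u(t)\le u_1 .\tag{2}$$
Controls are deterministic measurable functions. We denote the infimum by $J_T^*$.

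Start a Markov chain from the distribution $w$ and let it jump from $j$ to $i$ at rate $\lambda_{ij}$. Let $X$ be the time at which it reaches node $1$, and let $p$ be the density of $X$. Put
$$K(x)=\mathsf P(X>|x|)=w\cdot e^{A|x|}\mathbf 1,\qquad m=\mathsf EX,$$
$$a=\alpha\sigma^2,\qquad b=1/u_1,\qquad u_s=\sqrt{am/\beta}.$$

On $[0,\infty)$ the function $K$ is a decaying exponential polynomial, and $1-K$ has a zero of order exactly $k$ at $0$. In particular $K\in C^2(\mathbb R)$ if $k\ge2$. For a chain, $X$ is a sum of independent exponential variables with rates $\lambda_1,\dots,\lambda_k$.

We write $\hat f(\omega)=\int f(x)e^{-i\omega x}dx$, so $\hat K(0)=2m$. Constants in $O(\cdot)$ do not depend on $T$ or on the control.

The main result is Theorem 3, on periodic optima. Theorems 1 and 2 concern general networks, and Theorem 4 concerns two hops.

## 3. Change of time and existence of solution

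We take the energy spent as the new time. Let
$$s(t)=\int_0^tu(\tau)\,d\tau,\qquad S=s(T),$$
and let $\mu$ be the image of the measure $(1-bu(t))\,dt$ under $s$. The image of $dt$ is then $\nu=\mu+b\,dx|_{[0,S]}$.

An atom of $\mu$ of mass $\tau$ is a pause of duration $\tau$. An interval of length $\ell$ free of $\mu$ is a burst at full power of duration $b\ell$. A constant density $c$ of $\mu$ corresponds to $u=1/(b+c)$.

Write
$$I_f(\eta)=\iint f(x-y)\,d\eta(x)\,d\eta(y),\qquad K_0(x)=\sigma^{-2}\,w\cdot e^{Ax}R_0 .$$

**Lemma 1.** *Every nonnegative measure $\mu$ on $[0,S]$ of mass $T-bS$ arises from an admissible control, and*
$$J_T(u)=\frac a2I_K(\nu)+a\int K_0\,d\nu+\beta S.\tag{3}$$
*Problem (1)–(2) has a solution.*

*Proof.* The generalized inverse of $x\mapsto bx+\mu([0,x])$ is nondecreasing and $u_1$-Lipschitz. Its derivative is the required control. The solution of (2) is
$$R(t)=e^{As(t)}R_0+\sigma^2\int_0^te^{A(s(t)-s(\tau))}\mathbf 1\,d\tau ,\tag{4}$$
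which gives (3). The admissible functions $s$ form a compact subset of $C[0,T]$, and $J_T$ is continuous on it by (4). ∎

## 4. Pontryagin maximum principle

Let $u$ be optimal. The right endpoint is free, so the maximum principle [14] holds in normal form, with
$$H=H_0+uH_1,\qquad H_0=-\alpha\,w\cdot R+\sigma^2\psi\cdot\mathbf 1,\qquad H_1=-\beta+\psi\cdot AR,$$
$$\dot\psi=\alpha w-uA^{\top}\psi,\qquad\psi(T)=0 .$$
Put $r=R/\sigma^2$ and
$$\zeta(t)=-\psi(t)/\alpha=\int_t^Te^{A^\top(s(\tau)-s(t))}w\,d\tau .$$
Define the *potential* $U=K_0+K*\nu$ on $[0,S]$. By (4),
$$U(s(t))=w\cdot r+\zeta\cdot\mathbf 1=-H_0/a,\qquad H_1=-\beta-a\,\zeta\cdot Ar .\tag{5}$$
If $k\ge2$, differentiating under the integral sign also gives
$$U'(s(t))=w\cdot Ar-\zeta\cdot A\mathbf 1 .\tag{6}$$

**Lemma 2.** *There is a constant $U_*$ such that $U\ge U_*$ on $[0,S]$ and $U=U_*$ on $\operatorname{supp}\mu$. If $0<x\le S$ and $U(x)=U_*$, then $H_1=0$ at the first time at which $s(t)=x$.*

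*Proof.* The problem is autonomous, so the maximized Hamiltonian is a constant. Call it $-aU_*$. By (5),
$$a\,\bigl(U(s(t))-U_*\bigr)=u_1\max(H_1(t),0).$$
For almost every $t$ with $u(t)<u_1$ we have $H_1(t)\le0$. This proves the first assertion.

At the time in the second assertion, the identity gives $H_1\le0$. Every left neighbourhood of that time contains a set of positive measure where $u>0$, and hence points where $H_1\ge0$. Continuity gives $H_1=0$. ∎

## 5. Switching function and singular extremals

The next argument is a one-dimensional form of the discreteness argument for mildly repulsive potentials in [15].

**Lemma 3.** *Let $k\ge3$. There is $\ell>0$, depending only on $K$, such that for every optimal control each interval of length $\ell$ contains at most two points of $\operatorname{supp}\mu$.*

*Proof.* Take $y_1<y_2<y_3$ in the support. Let $\mu_i$ be the normalized restriction of $\mu$ to a small neighbourhood of $y_i$, and let $\eta=\sum t_i\mu_i$ with $\sum t_i=0$. For small $\varepsilon$ the measure $\mu+\varepsilon\eta$ is admissible. By Lemma 2, $\int U\,d\eta=0$, so (3) gives $I_K(\eta)\ge0$.

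Shrinking the neighbourhoods shows that $\sum t_it_jK(y_i-y_j)\ge0$ on the plane $\sum t_i=0$. The square root of this form is therefore a seminorm on that plane. With $\rho=\sqrt{1-K}$, its triangle inequality gives
$$\rho(y_3-y_1)\le\rho(y_3-y_2)+\rho(y_2-y_1).$$
Since $k\ge3$, the ratio $\rho(x)/x$ is strictly increasing on some interval $(0,\ell]$. Hence $y_3-y_1>\ell$. ∎

**Lemma 4.** *Consider an optimal control for a chain with $k=2$ and $u_1>u_s$. The set $Z=\{x\in(0,S):U(x)=U_*\}$ is an interval, possibly empty or a point. The control equals $u_s$ while $s(t)$ lies in the interior of $Z$.*

*Proof.* Number the components of $r$ and $\zeta$ by hops. Let $x\in Z$, and take the time given by Lemma 2. Since $U'(x)=0$, formula (6) gives
$$\lambda_1\zeta_1=\lambda_2(r_2-r_1)=:B .$$
We also have $U_*=r_2+\zeta_1+\zeta_2>0$ and $m=1/\lambda_1+1/\lambda_2$. Thus $H_1=0$ reads
$$\beta/a=B(r_1+\zeta_2)=B(U_*-mB)\le U_*^2/(4m).\tag{7}$$
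Therefore $c':=U_*/(2m)-b\ge1/u_s-b>0$.

For two hops,
$$\hat K(\omega)=\frac{2m\lambda_1^2\lambda_2^2}{(\omega^2+\lambda_1^2)(\omega^2+\lambda_2^2)} .\tag{8}$$
Let $D=d/dx$. The operator $(D^2-\lambda_1^2)(D^2-\lambda_2^2)$ annihilates $K_0$. So $V=U-U_*\ge0$ satisfies, in distributions on $(0,S)$,
$$(D^2-\lambda_1^2)(D^2-\lambda_2^2)V=2m\lambda_1^2\lambda_2^2\,(\mu-c'\,dx).\tag{9}$$

Let $y_1<y_2$ belong to $Z$. At both points $V=V'=0$, so we may test (9) against $V$ on $(y_1,y_2)$. Since $V=0$ on $\operatorname{supp}\mu$,
$$\int_{y_1}^{y_2}\bigl(V''^2+(\lambda_1^2+\lambda_2^2)V'^2+\lambda_1^2\lambda_2^2V^2\bigr)=-2m\lambda_1^2\lambda_2^2\,c'\int_{y_1}^{y_2}V\le0 .$$
Hence $V=0$ on $[y_1,y_2]$, and $Z$ is an interval.

In the interior of $Z$, equation (9) gives $\mu=c'dx$, that is, $u=2m/U_*$. Along this arc $B$ is a continuous root of the quadratic equation in (7), so it is constant. Then $r_2-r_1$ is constant. The state equations are
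$$\dot r_1=1-u\lambda_1r_1,\qquad \dot r_2=1-uB .$$
They give first $\lambda_1r_1=B$, and then $uB=1$. Thus $B=U_*/(2m)$, equality holds in (7), and $u=u_s$. ∎

## 6. A lower bound for the functional

Let $u_1>u_s$. Suppose that
$$K=f+g,\qquad g\ge0,\qquad\hat f\ge0,\qquad E_*:=\hat f(0)>0,\tag{10}$$
where $g$ is even, continuous and compactly supported. Define $c>0$ and $\gamma$ by
$$\tfrac12E_*c^2+E_*bc+mb^2=\beta/a,\qquad\gamma=a(2mb+cE_*).\tag{11}$$
The positive root exists because $u_1>u_s$. For an admissible control put
$$\eta=\mu-c\,dx|_{[0,S]},\qquad\Delta=I_g(\mu)+I_f(\eta),\qquad M=\sup_x\mu([x,x+1]).$$
Both terms of $\Delta$ are nonnegative.

**Lemma 5.** *For every admissible control,*
$$J_T(u)=\gamma T+\tfrac a2\Delta+O(1+\sqrt\Delta).$$
*In particular $J_T^*\ge\gamma T-O(1)$. For controls with $J_T\le\gamma T+O(1)$, the quantities $\Delta$ and $M$ are uniformly bounded, and so are the lengths of the $\mu$-free intervals in $[0,S]$.*

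*Proof.* On $[0,S]$, the functions $K_0$, $K*1_{[0,S]}-2m$ and $f*1_{[0,S]}-E_*$ are exponentially small in the distance to $\{0,S\}$. The mass of $\mu$ is $T-bS$. Expanding (3) therefore gives
$$J_T=2ambT+(\beta-amb^2)S+\tfrac a2I_K(\mu)+O(1+M),\tag{12}$$
$$I_K(\mu)=\Delta+2cE_*(T-bS)-c^2E_*S+O(1+M).$$
The terms in $S$ cancel by (11), leaving $J_T=\gamma T+\frac a2\Delta+O(1+M)$.

Choose a Schwartz function $\varphi\ge0$ with $\varphi\ge1$ on $[-1,1]$ and with $\hat\varphi$ supported in a closed interval where $\hat f>0$. Since $I_f(\eta)=\frac1{2\pi}\int\hat f|\hat\eta|^2$, the Cauchy–Schwarz inequality and Plancherel's theorem give
$$\|\varphi*\eta\|_\infty^2+\|\varphi*\eta\|_2^2=O(\Delta).$$
The first bound yields $M\le\|\varphi*\mu\|_\infty=O(1+\sqrt\Delta)$. This proves the formula and the bounds on $\Delta$ and $M$.

When $M$ is bounded, we have $\varphi*\eta\le-\frac c2\int\varphi$ on each $\mu$-free interval in $[0,S]$, except within a bounded distance of its ends. The $L^2$ bound then limits the length of the interval. ∎

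In this problem the frequency test is therefore global.

**Theorem 1.** *The following hold for every network.*

1. *If $u_1\le u_s$, then $u\equiv u_1$ has cost $J_T^*+O(1)$.*
2. *If $u_1>u_s$ and $\hat K\ge0$, then $u\equiv u_s$ has cost $J_T^*+O(1)$, and $J_T^*=2\sqrt{a\beta m}\,T+O(1)$.*
3. *If $u_1>u_s$ and $\hat K$ takes a negative value, then some periodic control has smaller long-run average cost than every constant control.*

*Proof.* 1. Formula (12) holds for every $u_1$. Here $\beta\le amb^2$, $S\le u_1T$ and $I_K(\mu)\ge K(1)M^2$. So (12) is minimized, up to $O(1)$, by $S=u_1T$ and $\mu=0$.

2. Take $f=K$ and $g=0$. Then $b+c=1/u_s$ and $\gamma=2\sqrt{a\beta m}$. The control $u\equiv u_s$ has $\Delta=0$.

3. A constant $u>0$ has average cost $am/u+\beta u\ge2\sqrt{a\beta m}$, and $u\equiv0$ has infinite average cost. Let $\hat K(\omega)<0$, and give $\nu$ the density $(1+\varepsilon\cos\omega x)/u_s$. For small $\varepsilon$ this defines an admissible periodic control. By (3), its average cost is $2\sqrt{a\beta m}+a\varepsilon^2\hat K(\omega)/(4u_s)$. ∎

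## 7. The auxiliary function

Consider a chain with $k\ge3$, so that $p(0)=p'(0)=0$. For $L>0$ put
$$E(L)=L\sum_{n\in\mathbb Z}K(nL).$$
With $d(y)=yp(y)-K(y)$ we have
$$E'(L)=1-2\sum_{n\ge1}d(nL),\tag{13}$$
and $E'(L)\to1$ as $L\to\infty$.

Fix a critical point $L$ of $E$. Define
$$P(x)=\sum_{n\ge1}n\,p(x+nL)\quad(x\ge-L),\qquad h(x)=-P'(|x|),$$
$$\Lambda(x)=\max(L-|x|,0),\qquad f=\Lambda*h,\qquad g=K-f .$$
On $[0,L]$ put
$$\Gamma(x)=P(L-x)+P(x-L)-2P(0)=p(x)-Q(x),$$
where
$$Q(x)=2P(0)-\sum_{n\ge1}\bigl[(n+1)\,p(nL+x)+n\,p((n+1)L-x)\bigr].\tag{14}$$
All arguments of $p$ in this sum are at least $L$.

**Lemma 6.** *The function $g$ is $C^2$, and it vanishes at $0$ and outside $(-L,L)$. On $[0,L]$,*
$$g'=-\Gamma,\qquad\Gamma(0)=\Gamma(L)=\Gamma'(L)=0,\qquad g(L-y)=\int_{-y}^yP-2yP(0).\tag{15}$$
*Moreover,*
$$L\sum_{n\in\mathbb Z}f(x+nL)\equiv\hat f(0)=2L^2P(0)=E(L).\tag{16}$$
*If $\hat h>0$ everywhere, then $\hat f\ge0$ and $g''(0)>0$.*

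*Proof.* For $x\ge0$ we have $P(x+L)-2P(x)+P(x-L)=p(x)$. Also $f''(x)=h(x+L)-2h(x)+h(x-L)$ for all $x$. Hence $f''=-p'=K''$ on $[L,\infty)$. Both $f$ and $K$ decay, so they agree there.

On $[0,L]$ the same identities give $g''(x)=P'(L-x)-P'(x-L)$. Integrating from $L$ yields (15), with $\Gamma(0)=p(0)=0$. Next,
$$g(0)=\sum_{n\ge1}n\bigl[K((n-1)L)-K((n+1)L)\bigr]-2LP(0)=E'(L)=0 .$$
Formula (16) follows from $\sum_n\Lambda(x+nL)\equiv L$, from $\int h=2P(0)$, and from $f(nL)=K(nL)$.

Finally, $\hat\Lambda\ge0$. If $\hat h>0$, then $g''(0)=2(h(0)-h(L))>0$ by Fourier inversion. ∎

Call a critical point $L$ **good** if $\hat h>0$ on $\mathbb R$ and $g>0$ on $(0,L)$. Once $\hat h>0$ is known, it is enough by Lemma 6 to show that $g$ has no zero in $(0,L)$.

**Lemma 7.** *There is an absolute constant $\varepsilon_0>0$ such that a chain with $k\ge3$ has a good critical point in each of the following cases:*

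- **(a)** *$k=3$, with arbitrary rates;*
- **(b)** *$\lambda_1=\dots=\lambda_k$;*
- **(c)** *$\sum_i\lambda_i^{-2}\le\varepsilon_0\bigl(\sum_i\lambda_i^{-1}\bigr)^2$.*

Condition (c) holds whenever every link has $1/\lambda_i\le\varepsilon_0m$.

*Proof.* The assertion is invariant under a common rescaling of the rates.

**Case (a).** Here
$$\hat K(\omega)=\frac2\omega\operatorname{Im}\prod_{j=1}^3\frac{\lambda_j}{\lambda_j-i\omega}\sim-\frac{2\lambda_1\lambda_2\lambda_3}{\omega^4}\qquad(|\omega|\to\infty).$$
By Poisson summation, $E(L)=\sum_n\hat K(2\pi n/L)<2m$ for small $L$. Since $E(0+)=2m$ and $E(L)\ge L$, the function $E$ has a minimum point. Rescale so that it is $L=1$.

Let $\mathcal DF=\lambda_1\lambda_2\lambda_3\,F[\lambda_1,\lambda_2,\lambda_3]$, where the bracket is the divided difference, confluent if rates coincide. Then $p(x)=\mathcal D(e^{-\lambda x})$. Introduce
$$G(\lambda)=\frac{\cosh\lambda-1}{\lambda^2}=\sum_{n\ge0}\frac{(2n+3)\lambda^{2n}}{(2n+3)!},\qquad F_y(\lambda)=\frac{\sinh\lambda y-\lambda y}{\lambda^3}=\sum_{n\ge0}\frac{y^{2n+3}\lambda^{2n}}{(2n+3)!}.$$
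Since $\sum_{n\ge1}ne^{-n\lambda}=1/(2\cosh\lambda-2)$, we obtain
$$g(1-y)=\mathcal D(F_y/G),\qquad\hat h(\omega)=\mathcal D\Bigl(\frac1{(\lambda^2+\omega^2)G}\Bigr).$$
We know that $\mathcal D1=0$ and $\mathcal D(F_1/G)=g(0)=0$.

Let $F$ be either $F_y$ with $0<y<1$, or $(\lambda^2+\omega^2)^{-1}$. We claim that a nontrivial combination $c_0F+c_1F_1+c_2G$ has at most two positive zeros, counted with multiplicity. We use Descartes' rule: a nonzero entire power series has no more positive zeros than its coefficients have sign changes [16].

For $F=F_y$, the coefficients have the signs of $c_0y^{2n+3}+c_1+c_2(2n+3)$. This sequence is convex or concave, so it changes sign at most twice.

For the other choice, multiply by $\lambda^2+\omega^2$ to get $c_0+(\lambda^2+\omega^2)(c_1F_1+c_2G)$. The coefficients of $c_1F_1+c_2G$ change sign at most once. Multiplication by $\lambda^2+\omega^2$ preserves this property, and adding $c_0$ creates at most one more change. The claim follows.

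By the claim, the span of $1$, $F_1/G$ and $F/G$ interpolates arbitrary Hermite data at $\lambda_1,\lambda_2,\lambda_3$. So $\mathcal D$ cannot annihilate all three functions, and $\mathcal D(F/G)\ne0$. Thus $g$ has no zero in $(0,1)$, and $\hat h$ has no real zero. Since $\hat h(0)=2P(0)>0$, the point is good.

**Case (b).** We may assume that $k\ge4$ and that all rates equal $1$. Put $j=k-1$. Then $p(x)=x^je^{-x}/j!$ and
$$p''(x)=x^{j-2}(x-z_1)(x-z_2)e^{-x}/j!,\qquad z_{1}=j-\sqrt j,\quad z_2=j+\sqrt j .$$

*Step 1: there is a critical point $L>z_2$.* For $y>j$,
$$K(y)=e^{-y}\sum_{i\le j}\frac{y^i}{i!}\le p(y)\sum_{i\ge0}(j/y)^i=\frac{yp(y)}{y-j}.$$
Hence $d\ge0$ on $[z_2,\infty)$. By (13), it suffices to find $L_0\ge z_2$ with $\sum_nd(nL_0)>\frac12$.

Put $t=j^{-1/2}$. We use $j!\le\sqrt{2\pi j}\,(j/e)^je^{1/(12j)}$ and $\log(1+t)\ge t-t^2/2+t^3/3-t^4/4$. They give
$$d(z_2)\ge(1-t)z_2p(z_2)\ge\frac{j-1}{\sqrt{2\pi j}}\,e^{-1/2+t(1-t)/3}\ge\frac{j-1}{\sqrt{2\pi ej}} .$$
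This exceeds $\frac12$ for $j\ge7$. The remaining cases follow by substitution:

| $k$ | $L_0$ | lower bound for $d(L_0)+d(2L_0)$ |
|---|---|---|
| 4 | 4.75 | $49.95\,e^{-4.75}+1158\,e^{-9.5}>0.518$ |
| 5 | 6 | $209\,e^{-6}>0.518$ |
| 6 | 8 | $1614\,e^{-8}>0.54$ |
| 7 | 9 | $4967\,e^{-9}>0.61$ |

*Step 2: $\hat h>0$.* The function $\Phi(x)=(1+|x|)e^{-|x|}$ has Fourier transform $4/(1+\omega^2)^2$. For $y>z_2$,
$$-p'(y+|x|)=|p'(y)|\;e^{-\theta|x|}\;\Phi\Bigl(\frac x{y-j}\Bigr)\,\Phi\Bigl(\frac xy\Bigr)^{j-1},$$
where
$$\theta=1-\frac{j-1}y-\frac1{y-j}=\frac{p''(y)}{|p'(y)|}>0 .$$
The Fourier transform of this product is a convolution of positive functions. Summing over $y=nL$ with weights $n$ gives $\hat h>0$.

*Step 3: $g$ has no zero in $(0,L)$.* If it had one, (15) and Rolle's theorem would give three zeros of $\Gamma''=p''-Q''$ in $(0,L)$. We show that there are at most two.

By (14), $-Q''(x)$ is a positive combination of the positive numbers $p''(z)$, where $z=nL+x$ or $z=(n+1)L-x$. So $\Gamma''>0$ outside $(z_1,z_2)$. For $x\in(z_1,z_2)$,
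$$\frac{d^2}{dx^2}\log\frac{p''(z)}{-p''(x)}=(j-2)\Bigl(\frac1{x^2}-\frac1{z^2}\Bigr)+\frac1{(x-z_1)^2}+\frac1{(z_2-x)^2}-\frac1{(z-z_1)^2}-\frac1{(z-z_2)^2}.$$
This is positive, because $z>x$ and:

- if $z=(n+1)L-x$, then $z-z_1>x-z_1$ and $z-z_2>z_2-x$;
- if $z=nL+x$, then $z-z_2>x-z_1$ and $z-z_1>z_2-x$.

Thus $Q''/p''$ is a sum of strictly convex functions on $(z_1,z_2)$. It takes the value $1$ at most twice, as required.

**Case (c).** Suppose that no $\varepsilon_0$ works. Then there is a sequence of chains without good points for which, after rescaling, $\operatorname{Var}X=1$ and $m\to\infty$. Since $k\ge m^2$, we may assume $k\ge5$.

The density $p$ is log-concave. For $i=2,3$, the derivative $p^{(i)}$ changes sign exactly $i$ times. Indeed, for $i+1$ links it is an exponential polynomial of order $i+1$ on $(0,\infty)$, so it has at most $i$ sign changes. Convolution with further exponential densities cannot increase this number [17]. There are at least $i$ changes because $p^{(i)}$ is orthogonal to all polynomials of degree less than $i$. Let $z_1<z_2$ be the sign changes of $p''$. They lie between the extreme sign changes of $p'''$.

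*Step 1: uniform bounds.* Along a subsequence, the densities $q_n=p(m+\cdot)$ converge to a log-concave density $q$ of mean $0$ and variance $1$. The convergence holds in $L^1$, and locally uniformly in the interior of the support of $q$ (see [18]). The limit law is infinitely divisible, nondegenerate and has no negative jumps. Its support is therefore unbounded above, so $q>0$ on $[0,\infty)$.

The sign changes of $q_n'''$ stay bounded. To see this, take a cubic $\rho_n$ vanishing at them, with $\rho_nq_n'''\ge0$ and with largest coefficient of modulus $1$. If a root escapes to infinity, a subsequence of $\rho_n$ tends to a nonzero polynomial $\rho$ of degree at most $2$. Then
$$\int|\rho_nq_n'''|=\int\rho_nq_n'''=-\rho_n'''\to0 .$$
So $\rho q'''=0$ in distributions. This makes $q$ a polynomial on a right half-line, which is impossible for a positive integrable function.

Hence there are $C,\delta>0$ such that, far enough along the sequence,
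$$m-C<z_1<z_2<m+C,\qquad p'''\le0\ \text{ on }[m+C,\infty),\qquad p\ge\delta\ \text{ on }[m,m+C].$$

*Step 2: a critical point with $\hat h>0$.* By log-concavity, $p/K$ is nondecreasing, so it is at least $\delta$ on $[m,\infty)$. For large $m$ we get $d\ge0$ there, and $d(m+C)\ge m\delta-1>\frac12$. By (13) there is a critical point $L>m+C$. Now $h''>0$ almost everywhere on $(0,\infty)$, so
$$\hat h(\omega)=\frac2{\omega^2}\int_0^\infty h''(x)(1-\cos\omega x)\,dx>0\qquad(\omega\ne0).$$
Also $\hat h(0)=2P(0)>0$.

*Step 3: $g$ has no zero in $(0,L)$.* By (14) and (15), $Q$ is concave and $Q(0)=0$. By (16) and the bound $E(L)\le L+2m$,
$$Q\le2P(0)=E(L)/L^2\le3/m .$$
The function $xp'-p$ vanishes at $0$ and at $\infty$, and its derivative is $xp''$. So $p(x)/x$ increases strictly up to its maximum point $x_*\in(z_1,z_2)$. We consider three intervals.

- On $(0,x_*]$, the function $\Gamma(x)/x$ is strictly increasing.
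- On $[x_*,z_2]$, the density $p$ is concave. For large $m$ we have $p(x_*)\ge x_*p(m)/m\ge\delta/2$ and $p(z_2)\ge p(m+C)\ge\delta$. Hence $\Gamma\ge\delta/2-3/m>0$.
- On $[z_2,L)$, the function $\Gamma$ is strictly convex. Since $\Gamma(L)=\Gamma'(L)=0$, it is positive there.

So $\Gamma=-g'$ has at most one zero in $(0,L)$. As $g(0)=g(L)=0$, the function $g$ has none. Thus $L$ is good, a contradiction. ∎

## 8. Optimal solutions. Nonsingular case

**Theorem 2.** *Let the network have depth $k\ge3$. For all parameter values, every optimal control takes only the values $0$ and $u_1$. It has at most $4(1+u_1T/\ell)$ switchings, with $\ell$ from Lemma 3. If $u_1>u_s$, no constant control minimizes the long-run average cost.*

*Proof.* By Lemma 3, $\mu$ consists of at most $2(1+S/\ell)$ atoms, and $S\le u_1T$. This gives the first two assertions.

If $\hat K\ge0$, then
$$1-K(x)=\frac1{2\pi}\int(1-\cos\omega x)\hat K(\omega)\,d\omega$$
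is bounded below by a positive multiple of $x^2$ near $0$. This contradicts $k\ge3$, so part 3 of Theorem 1 applies. ∎

**Theorem 3.** *Consider a chain with $k\ge3$ that satisfies (a), (b) or (c) of Lemma 7. Then $E$ has a unique minimum point $L$, which depends only on the link rates. Let $u_1>u_s$, put $E_*=E(L)$, and define $c$ and $\gamma$ by (11). Let $u^*$ be the periodic control that alternates*
$$u=u_1\ \text{ for a time }\ \tau_{\rm on}=L/u_1,\qquad u=0\ \text{ for a time }\ \tau_{\rm off}=cL .$$

1. *We have $J_T^*=\gamma T+O(1)$ and $J_T(u^*)=J_T^*+O(1)$. In particular, $u^*$ minimizes the long-run average cost among all admissible controls.*
2. *For every $\varepsilon>0$ there is $n(\varepsilon)$, independent of $T$, with the following property. In every optimal control on $[0,T]$, all but at most $n(\varepsilon)$ of the bursts and pauses have durations within $\varepsilon$ of $\tau_{\rm on}$ and $\tau_{\rm off}$, respectively. All durations are bounded independently of $T$.*

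*Proof.* Let $L$ be a good critical point. By Lemma 6, (10) holds with $E_*=E(L)$. For any $L'>0$, Poisson summation gives
$$E(L')=L'\sum_ng(nL')+\sum_n\hat f(2\pi n/L')\ge E(L).$$
Equality requires $g(L')=0$, so $L'\ge L$. It also requires $\hat\Lambda(2\pi/L')=0$, so $L/L'$ is an integer. Thus $L$ is the unique minimum point.

**1.** For $u^*$ the measure $\mu$ is carried by $L\mathbb Z$, so $I_g(\mu)=0$. On $(0,S)$ the measure $\eta$ coincides with
$$\eta_\infty=cL\sum_{n\in\mathbb Z}\delta_{nL}-c\,dx ,$$
and $f*\eta_\infty=0$ by (16). So on $[0,S]$ the function $f*\eta$ is exponentially small in the distance to $\{0,S\}$. Hence $\Delta=O(1)$, and Lemma 5 proves assertion 1.

**2.** By assertion 1 and Lemma 5, optimal controls have bounded $\Delta$, bounded $M$, and bursts and pauses of bounded duration.

Let $\varphi=\Lambda*\chi$, where $\chi$ is a Gaussian. The function $h$ is an exponential polynomial in $|x|$, so $\hat h$ is a positive rational function. Therefore $\hat\varphi^2\le C\hat f$ for some constant $C$. It follows that the measure
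$$d\vartheta=|\varphi*\eta|^2\,dx+(g*\mu)\,d\mu$$
has uniformly bounded mass.

Call an atom $x$ of $\mu$ *regular* if its mass is within $\varepsilon$ of $cL$ and the next atom is within $\varepsilon u_1$ of $x+L$. Suppose that optimal controls can have arbitrarily many irregular atoms. By Lemma 3, for each $n$ some optimal control then has $n$ irregular atoms that are more than $2n$ apart and more than $n$ away from $\{0,S\}$. The $n$-neighbourhood of one of them has $\vartheta$-measure $O(1/n)$.

Translate that atom to $0$, and call the translated measure $\mu_n$. Since $M$ is bounded, a subsequence converges vaguely to a measure $\mu_\infty$ with uniformly bounded local mass. It satisfies
$$I_g(\mu_\infty)=0,\qquad\varphi*\mu_\infty\equiv c\int\varphi .$$

The Gaussian has no Fourier zeros, so the second identity gives $\Lambda*\mu_\infty\equiv cL^2$. Differentiating twice shows that the second difference of $\mu_\infty$ with step $L$ vanishes. By boundedness, $\mu_\infty$ is $L$-periodic, with mass $cL$ per period.

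Since $g>0$ on $(0,L)$, the first identity says that distinct support points are at least $L$ apart. Hence, for some $x_0$,
$$\mu_\infty=cL\sum_{i\in\mathbb Z}\delta_{x_0+iL}.$$

It remains to show that nearby atoms of $\mu_n$ do not merge or disappear in the limit. The functions $K,K',K''$ are continuous and decay exponentially. So the translated potentials $U_n$ converge locally in $C^2$ to
$$U_\infty=2mb+K*\mu_\infty=\text{const}+cL\sum_ig(\,\cdot-x_0-iL),$$
where we used (16). The global minima of $U_\infty$ are exactly the points $x_0+iL$, and $U_\infty''=cL\,g''(0)>0$ there.

By Lemma 2, every atom of $\mu_n$ is a global minimum of $U_n$. So on a fixed compact set, the atoms approach the lattice $x_0+L\mathbb Z$. Near each lattice point, $U_n$ is eventually strictly convex, so there is at most one atom. By vague convergence there is exactly one, and its mass tends to $cL$. Thus the atom at $0$ is regular for large $n$, a contradiction. ∎

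**Remark.** As $u_1\to\infty$, the ratio of $\gamma$ to the best average cost of a constant control tends to $\sqrt{E_*/(2m)}$. Always $E_*\ge m$, because $K$ decreases on $[0,\infty)$. If $\operatorname{Var}X/m^2\to0$, Chebyshev's inequality gives $E((1+\varepsilon)m)/m\to1+\varepsilon$ for each $\varepsilon>0$. So for long chains with equal rates, this limiting ratio tends to $1/\sqrt2$.

## 9. Optimal solutions. Singular case

**Theorem 4.** *Consider a two-hop chain with arbitrary rates, and let $u_1>u_s$. For all $T$ and $R_0$, every optimal control takes the values*
$$0,\quad u_1,\quad0,\quad u_s,\quad0,\quad u_1,\quad0$$
*on seven consecutive intervals, some of which may be empty. The total length of the six intervals on which $u\ne u_s$ is bounded independently of $T$.*

*Proof.* By Lemmas 2 and 4, $\mu$ is carried by $\{0\}\cup\overline Z\cup\{S\}$, and $u=u_s$ over the interior of $Z$. Pauses can occur only at $0$, at $S$ and at the ends of $Z$. Elsewhere $u=u_1$. This gives the stated form.

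By (8), $\hat K>0$. Part 2 of Theorem 1 and Lemma 5 then bound the durations of all bursts and pauses. ∎

## 10. Conclusions

For $u_1>u_s$, the singular regime found in [1] persists on two-hop chains. It disappears in every network of depth at least three. For the chains in Theorem 3 it is replaced by a periodic duty cycle. The link rates alone fix the energy $L$ of a burst, while the prices and the noise level affect only the length of the pause.

We have not proved exact periodicity for every chain. The remaining case is $k\ge4$ with unequal rates that violate (c), and the constant $\varepsilon_0$ is not explicit. For these chains, and for general graphs of depth at least three, Theorem 2 gives the bang-bang structure but does not identify the optimal schedule. Separate controls on different links, and controls with feedback, are not covered here.
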